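# A Short Proof of the Asymptotic Pivot for Post-Selection Inference with HSIC-Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests on features that were chosen from the same data must take this choice into account. For HSIC-Lasso, Freidling et al. (2021) do so with a truncated Gaussian pivot, and their main theorem states that it is asymptotically uniform given the selection event. We give a short, self-contained proof. The pivot is written as a ratio of two integrals along a line, so that no limits of truncation points or of conditional laws are needed, and the exact Gaussian result is not assumed. The argument also removes an independence assumption on the covariance estimate and covers the event that a single feature is selected.

## 1 Introduction

Selecting a model changes the distribution of the statistics that are used to assess it. Post-selection inference (PSI) can correct for this by conditioning on the outcome of the selection. For Gaussian data and a polyhedral selection event, Lee et al. (2016) obtained an exact pivot in this way. HSIC-Lasso, due to Yamada et al. (2014), selects features from estimates of the Hilbert-Schmidt independence criterion (HSIC) of Gretton et al. (2005). Here normality holds only in the limit, and both the covariance and the polyhedron are estimated. Freidling et al. (2021, Theorem 9) showed that the pivot remains valid asymptotically.

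Their proof follows Tibshirani et al. (2018). It establishes convergence of the conditional law of the data, examines the continuity and separation of the truncation points, and finally invokes the theorem of Lee et al. The shortest related argument we know of is that of Markovic et al. (2017, Theorem 1). It also passes through conditional laws, keeps the constraint matrix and covariance fixed, and takes the continuity and Gaussian exactness of the pivot as given. Growing dimension was treated by Tian & Taylor (2017). Uniformity over classes of distributions was studied by Andrews et al. (2024), McCloskey (2024) and, for unions of polyhedra, Sarfati & Vilfort (2025).

In this note, we first prove the theorem of Freidling et al. from a single formula, which yields both the continuity and the exact law of the pivot. We then apply the argument to the two inference targets of HSIC-Lasso. The ingredients have precedents. Selective pivots appear as ratios of integrals in the frameworks of Fithian et al. (2014) and Tian & Taylor (2018), and our computation of the limit law is the conditioning argument of Lee et al. What we contribute is the observation that, in this form, continuity in all arguments comes down to the fact that a non-zero affine function of one variable has at most one root.

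## 2 Background

This section defines the pivot and the selection procedure. None of their properties is assumed later on.

### 2.1 PSI with Truncated Gaussians

Let $\varphi$ and $\Phi$ be the density and cdf of $\mathcal N(0,1)$. Inequalities between vectors are componentwise. Fix $\mu\in\mathbb R^p$. For $h\in\mathbb R^p$ and $\theta=(\Sigma,\eta,A,b)\in\mathbb R^{p\times p}\times\mathbb R^p\times\mathbb R^{k\times p}\times\mathbb R^k$ with $\eta^T\Sigma\eta>0$, set

$$
\sigma=(\eta^T\Sigma\eta)^{1/2},\qquad C=\Sigma\eta/\sigma^2,\qquad z=h-C\eta^Th .
$$

The *truncation points* are

$$
\mathcal V^-=\max_{j:(AC)_j<0}\frac{b_j-(Az)_j}{(AC)_j},\qquad
\mathcal V^+=\min_{j:(AC)_j>0}\frac{b_j-(Az)_j}{(AC)_j},
$$

where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. (The maximum printed for $\mathcal V^+$ by Freidling et al. is a misprint.) For $Ah\le b$, the *pivot* is the truncated Gaussian cdf

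$$
T(h,\theta)=F^{[\mathcal V^-,\mathcal V^+]}_{\eta^T\mu,\,\sigma^2}(\eta^Th)
=\frac{\Phi\big(\frac{\eta^Th-\eta^T\mu}{\sigma}\big)-\Phi\big(\frac{\mathcal V^--\eta^T\mu}{\sigma}\big)}
{\Phi\big(\frac{\mathcal V^+-\eta^T\mu}{\sigma}\big)-\Phi\big(\frac{\mathcal V^--\eta^T\mu}{\sigma}\big)}\in[0,1]. \tag{1}
$$

If $Ah\le b$ but (1) is undefined, we put $T=0$; the value chosen is immaterial.

### 2.2 Feature Selection with HSIC-Lasso

Let $h$ contain the suitably scaled HSIC-estimates between the features and the response, and let the symmetric positive definite matrix $M$ contain those between pairs of features. For fixed $\lambda>0$ and $w\in\mathbb R_+^p$, weighted HSIC-Lasso selects $\hat S(h,M)=\{j:\hat\beta_j>0\}$, where

$$
\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^p_+}\ -\beta^Th+\tfrac12\beta^TM\beta+\lambda\beta^Tw . \tag{2}
$$

## 3 PSI for HSIC-Lasso

We now state the asymptotic result and then turn to the selection events of (2).

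### 3.1 Asymptotic Pivot

The selected model is held fixed and suppressed in the notation.

**Theorem 1.** *Let $H_n\to H\sim\mathcal N(\mu,\Sigma)$ in distribution, and let $M_n\to M$ and $\widehat\Sigma_n\to\Sigma$ in probability, with $M$ non-random. Let $(\eta_n,A_n,b_n)$ and $(\eta,A,b)$ be the values at $M_n$ and at $M$ of a measurable map that is continuous at $M$. Assume*

$$
\eta^T\Sigma\eta>0\qquad\text{and}\qquad\mathbb P(AH<b)>0. \tag{3}
$$

*Then, with $\theta_n=(\widehat\Sigma_n,\eta_n,A_n,b_n)$,*

$$
T(H_n,\theta_n)\ \big|\ \{A_nH_n\le b_n\}\ \xrightarrow{\ \mathrm D\ }\ \mathrm{Unif}(0,1).
$$

This is Theorem 9 of Freidling et al. without their assumption that $\widehat\Sigma_n$ is independent of $(H_n,M_n)$, and with convergence in probability in place of almost sure convergence. The first relaxation is useful because their algorithm computes $\widehat\Sigma_n$ and $H_n$ on the same fold.

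*Remark.* Condition (3) makes their non-degeneracy assumption precise. They require the limiting polyhedron to have non-empty interior, in a setting where $\Sigma$ is positive definite and $\eta\ne0$. The interior is $\{h:Ah<b\}$ as long as no constraint reads $0\le0$, and a non-empty open set then has positive probability, so (3) follows. Constraints that read $0\le0$ for every $n$ can be deleted. Appendix B shows that none of these three tacit conventions can simply be dropped: the statement would be false.

The proof, given in Appendix A.2, integrates the Gaussian density over the selected part of the line through $h$ in direction $C$. The pivot is the fraction of this mass that lies before $h$. It is continuous by dominated convergence and uniform in the limit model by a substitution. Giving $T$ the value 2 when selection fails lets a single unconditional limit take care of the conditioning.

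*Remark.* Avoiding the truncation points also closes a gap. The original proof places their discontinuities in the set where some $(AC)_j$ vanishes and discards this set as null. However, the limit $AC$ is non-random, so the set can have probability one. This occurs for the partial target below when $M=\Sigma=\mathrm{Id}$ and $p\ge2$. Our continuity argument does not depend on whether $(AC)_j$ vanishes.

### 3.2 Inference Targets and Selection Event

Freidling et al. consider two targets for a feature $j\in S$. The *partial target* has $\eta_S=M_{SS}^{-1}\mathrm e_j$ and $\eta_{S^c}=0$, and is tested given $\{\hat S=S\}$. The *HSIC-target* has $\eta=\mathrm e_j$ and is tested given $\{j\in\hat S\}$. Ordering the coordinates as $(S,S^c)$, define

$$
A_S=\frac1\lambda\begin{pmatrix}-M_{SS}^{-1}&0\\-M_{S^cS}M_{SS}^{-1}&\mathrm{Id}\end{pmatrix},\qquad b_S=\lambda A_Sw .
$$

**Theorem 2.** *Let $M$ be positive definite. Then $\hat S(h,M)=S$ if and only if $A_Sh\le b_S$ with the first $|S|$ inequalities strict. Moreover, $j\in\hat S(h,M)$ if and only if $h_j>(M\hat\beta_{-j})_j+\lambda w_j$, where $\hat\beta_{-j}=\hat\beta-\hat\beta_j\mathrm e_j$.*

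This is their Theorem 10 with the sign of the identity block corrected. As in their work and that of Lee et al., it follows from the Karush-Kuhn-Tucker (KKT) conditions; see Appendix A.3.

The threshold in the second statement depends on $h$ through $\hat\beta$, so Theorem 1 does not apply to it directly. Our proof nevertheless covers $\{j\in\hat S\}$, an event also used by Liu et al. (2018). Let $\mathcal S$ be a non-empty family of models. Define $T_{\mathcal S}$ as the cdf, evaluated at $\eta^Th$, of $\mathcal N(\eta^T\mu,\sigma^2)$ truncated to $\{y:\hat S(z+Cy,M)\in\mathcal S\}$.

**Corollary 3.** *Let $H_n$, $M_n$, $\widehat\Sigma_n$ and $\eta_n$ converge as in Theorem 1, with $M_n$, $M$ and $\Sigma$ positive definite and $\eta\neq0$. Then $T_{\mathcal S}$, computed from $(H_n,M_n,\widehat\Sigma_n,\eta_n)$, converges in distribution to $\mathrm{Unif}(0,1)$ given $\{\hat S(H_n,M_n)\in\mathcal S\}$.*

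The choice $\mathcal S=\{S\}$ recovers the pivot (1) for the partial target, and $\mathcal S=\{S:j\in S\}$ provides one for the HSIC-target. The proof is in Appendix A.4.

## 4 Discussion and Outlook

Like its predecessors, our proof ends with the continuous mapping theorem. The saving lies in what has to be checked beforehand. There is no weak limit of conditional laws, no analysis of maxima over changing index sets, no null-set argument for $\mathcal V^-<\mathcal V^+$, and no appeal to the exact Gaussian theorem.

The scope is that of the original result: $p$ and $\mu$ are fixed, and the selection probability has a positive limit. We make no claim about the HSIC-target pivot obtained by freezing $\hat\beta_{-j}$ at its observed value, which can differ from $T_{\mathcal S}$. Rates of convergence and rare selection events would need more than weak convergence of $H_n$.

## A Proofs

### A.1 Intermediary Result

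We use the continuous mapping theorem in the following form, cf. van der Vaart (1998, Theorems 2.3 and 2.7(v)). Suppose that $H_n\to H$ in distribution, that $\theta_n$ converges in probability to a constant $\theta$, and that the measurable function $f$ is almost surely continuous at $(H,\theta)$. Then $f(H_n,\theta_n)\to f(H,\theta)$ in distribution.

### A.2 Proof of Theorem 1

Extend $T$ by the value 2 wherever $Ah\le b$ fails, so that selection is the event $\{T\le1\}$. In the notation of Section 2.1, put

$$
x=\frac{\eta^T(h-\mu)}{\sigma},\qquad \ell(t)=z+C(\eta^T\mu+\sigma t),
$$

$$
g(t)=\varphi(t)\,\mathbf 1\{A\ell(t)\le b\},\qquad G(s)=\int_{-\infty}^s g(t)\,dt ,
$$

and note that $\ell(x)=h$. Suppose $Ah<b$. Then $g>0$ near $x$, so $G(\infty)>0$. The constraints with $(AC)_j=0$ hold along the whole line $\ell$, and the others say that $\mathcal V^-\le\eta^T\mu+\sigma t\le\mathcal V^+$. Hence (1) reads

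$$
T(h,\theta)=G(x)/G(\infty)\qquad\text{whenever } Ah<b \text{ and } \eta^T\Sigma\eta>0. \tag{4}
$$

From now on, $\theta=(\Sigma,\eta,A,b)$ is the limit in probability of $\theta_n$. By (3), each $(AH-b)_j$ is a non-degenerate Gaussian or a negative constant. Thus, almost surely, $AH-b$ has no zero entry.

*Continuity.* Suppose that $Ah-b$ has no zero entry and let $(h^{(m)},\theta^{(m)})\to(h,\theta)$. If some entry is positive, then $T=2$ near $(h,\theta)$. Otherwise, (4) holds near $(h,\theta)$. Each entry of $A\ell(t)-b$ is affine in $t$ and non-zero at $t=x$, so it has at most one root. Away from these at most $k$ roots, $g^{(m)}(t)\to g(t)$. Since $0\le g^{(m)}\le\varphi$ and $x^{(m)}\to x$, dominated convergence gives $G^{(m)}(x^{(m)})\to G(x)$ and $G^{(m)}(\infty)\to G(\infty)>0$. Therefore $T$ is almost surely continuous at $(H,\theta)$.

*Limit law.* Take $h=H$. Then $x\sim\mathcal N(0,1)$ is independent of $z$, because the two are jointly Gaussian with covariance $(\mathrm{Id}-C\eta^T)\Sigma\eta/\sigma=0$. The functions $\ell$, $g$ and $G$ depend on $H$ only through $z$. For $u\in[0,1]$, formula (4) and the substitution $s=G(t)$ yield

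$$
\mathbb P\big(T(H,\theta)\le u\mid z\big)=\int\mathbf 1\{G(t)\le uG(\infty)\}\,g(t)\,dt=u\,G(\infty).
$$

Taking expectations gives $\mathbb P(T(H,\theta)\le u)=uq$ for a constant $q$, and $u=1$ shows that $q=\mathbb P(AH\le b)>0$.

*Conclusion.* By A.1, $T_n:=T(H_n,\theta_n)$ converges in distribution to $T(H,\theta)$, which has no atom in $[0,1]$. Hence, for all $u\in[0,1]$,

$$
\mathbb P(T_n\le u\mid A_nH_n\le b_n)=\frac{\mathbb P(T_n\le u)}{\mathbb P(T_n\le1)}\longrightarrow\frac{uq}{q}=u.\qquad\square
$$

### A.3 Proof of Theorem 2

Write $r=M\beta-h+\lambda w$. Problem (2) is strictly convex, and by the KKT conditions (Boyd & Vandenberghe, 2004, Section 5.5.3), $\beta$ is its solution if and only if $\beta\ge0$, $r\ge0$ and $\beta_jr_j=0$ for all $j$.

A solution with support $S$ has $r_S=0$, so the only candidate is $\beta_S=M_{SS}^{-1}(h-\lambda w)_S$ with $\beta_{S^c}=0$. It is a solution with support $S$ exactly when $\beta_S>0$ and $r_{S^c}\ge0$. The first claim follows because, for this candidate,

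$$
\lambda(b_S-A_Sh)=\begin{pmatrix}\beta_S\\ r_{S^c}\end{pmatrix}.
$$

At the solution, $h_j-(M\hat\beta_{-j})_j-\lambda w_j=M_{jj}\hat\beta_j-r_j$. Since $M_{jj}>0$, and $\hat\beta_j$ and $r_j$ are non-negative with product zero, this is positive exactly when $\hat\beta_j>0$. $\square$

### A.4 Proof of Corollary 3

Stack the pairs $(A_S,b_S)$, $S\in\mathcal S$, with their columns in the original order, into one pair $(A,b)$. It depends continuously on $M$. By Theorem 2, the signs of the entries of $Ah-b$ determine whether $\hat S(h,M)\in\mathcal S$.

Each $A_S$ is invertible and $\Sigma$ is positive definite. Hence $AH-b$ almost surely has no zero entry. Moreover, selection has positive probability, since it occurs on the non-empty open sets $\{h:A_Sh<b_S\}$.

Now take $g(t)=\varphi(t)\,\mathbf 1\{\hat S(\ell(t),M)\in\mathcal S\}$. On the selection event, $T_{\mathcal S}=G(x)/G(\infty)$ by definition, with the value 0 where this is undefined. Off that event, set $T_{\mathcal S}=2$. Wherever $Ah-b$ has no zero entry, the signs, and thus the selection indicator, are locally constant in $(h,A,b)$. This is the only property of the indicator used in A.2 to obtain $G(\infty)>0$ and continuity, and the computation of the limit law uses none. The three steps of A.2 therefore apply unchanged. $\square$

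## B Degenerate Cases

Let $\xi\sim\mathcal N(0,1)$, $\widehat\Sigma_n=\Sigma$ and $M_n=e^{\xi/n}\,\mathrm{Id}$. Then $M_n\to\mathrm{Id}$ almost surely, and $\xi/n$ is a continuous function of $M_n$. Consider the following examples.

1. *A constraint that becomes $0\le0$ only in the limit:* $p=1$, $H_n=\xi$, $\eta_n=1$, $A_n=0$, $b_n=-\xi/n$.
2. *A singular covariance:* $p=2$, $H_n=(\xi,\xi/n)^T$, $\eta_n=\mathrm e_1$, $A_n=\mathrm e_2^T$, $b_n=0$.
3. *A vanishing target vector:* $p=1$, $H_n=\xi$, $\eta_n=-\xi/n$, $A_n=0$, $b_n=1$.

In each case the limiting polyhedron has non-empty topological interior, (3) fails, and $\mathcal V^\pm=\pm\infty$. In the first two, the selection event is $\{\xi\le0\}$ and the pivot is $\Phi(\xi)$. In the third, selection is certain and the pivot is $\Phi(-|\xi|)$. Given selection, the pivot therefore never exceeds $1/2$ and cannot be asymptotically uniform.
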